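# Beyond the Golden Ratio: Optimal Reweighting in Nonparametric Recursive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an empirical distribution is repeatedly retrained on $n$ fresh real points and $m$ points resampled from its predecessor. He, Xu and Cheng (2025) showed that, for large $m=n$, the best constant weight on the real data is the reciprocal of the golden ratio, with limiting Cramér–von Mises error about $0.618/(6n)$. We ask how much can be gained when each point may receive its own weight. Among rules that ignore the numerical values of the points, deduplication is exactly optimal for all sample sizes, horizons and convex losses. It replaces $0.618$ by the omega constant $0.567$. Rules that use the order of the points change the rate. For $m\ge n$, the optimal limiting error is of order $\log^2(2m/n)/m^2$, which is $n^{-2}$ at $m=n$. As $m/n\to\infty$, it is asymptotic to $\log^2(m/n)/(12m^2)$. The lower bound holds even for an oracle that knows the true distribution. The upper bound is attained by a rule that sees only ranks and multiplicities and is never told which points are synthetic.

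## 1 Introduction

A generative model trained only on the output of its predecessor gradually forgets the real distribution (Shumailov et al., 2024). This *model collapse* can be avoided by accumulating all data (Gerstgrasser et al., 2024) or by keeping the original real sample (Bertrand et al., 2024). When old data cannot be kept, one is led to the *fresh data augmentation* framework (Alemohammad et al., 2024). There, each model sees $n$ new real points and $m$ synthetic points from the previous model, and nothing else.

He, Xu and Cheng (2025) analyze this framework with weight $w$ on the real sample and $1-w$ on the synthetic sample. For Gaussian models, generalized linear models and empirical distributions, they obtain the same asymptotically optimal weight
$$w^\star=\frac{\sqrt{k^2+4k}-k}{2},\qquad k=\frac nm .$$
For empirical distributions, their Theorem 3 gives the limiting Cramér–von Mises error
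$$\frac16\cdot\frac{w^2/n+(1-w)^2/m}{1-(1-w)^2(1-1/m)}. \tag{1}$$
The minimum of (1) is $(w^\star+o(1))/(6n)$ for fixed $k$, and is of order $(nm)^{-1/2}$ for $m\ge n$. Their scheme needs to know the source of each point, which they identify as a main limitation.

Later work treats different data models. Amin et al. (2026) show that uniform weights can be suboptimal for estimating a mean from accumulated contaminated data. Bakshi and Chakraborty (2026) study when fresh data in a contaminated source lead to improvement. Wang, Niu and Li (2026) obtain nonparametric rates when all past data are retained. To our knowledge, (1) remains the best guarantee for the empirical distribution recursion without retention.

In that recursion the weights have two roles. They determine the accuracy of the present model, and they determine which points survive to the next one. This suggests three questions.

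- **Q1:** Is the golden ratio still optimal when each point may have its own weight?
- **Q2:** Can reweighting improve the rate, and not only the constant?
- **Q3:** How much is lost by not knowing which points are synthetic?

Our contributions are as follows.

1. **Exact optimality of deduplication.** Equal weights on the distinct points are optimal among all rules that ignore the values of the points. The constant $w^\star$ becomes $kW(1/k)<w^\star$, where $W$ is the Lambert function (Theorem 1).
2. **A faster optimal rate.** For $m\ge n$, the optimal limiting error over all reweighting rules is of order $\log^2(2m/n)/m^2$. The sharp constant as $m/n\to\infty$ is $1/12$ (Theorem 2).
3. **No need for source labels.** Neither optimal rule uses them. For $m\ge n$, even knowing the true distribution gains at most a constant factor, and this factor tends to one as $m/n\to\infty$ (Corollary 2).

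Several ingredients have precedents. The benefit of averaging over distinct units in a single sample drawn with replacement is due to Basu (1958) and Raj and Khamis (1958). We also use an occupancy comparison of Wong and Yue (1973) and a calculation of Aggarwal (1955).

Streaming quantile algorithms show that a few selected points can summarize a much larger sample (Munro and Paterson, 1980; Karnin, Lang and Liberty, 2016). Our search routine is a crude form of the sample-and-test method of Guha and McGregor (2009). Dwivedi et al. (2019) obtain low discrepancy by thinning a stream from a known distribution. All these methods have reliable memory. Our rule has no memory except the synthetic sample, and any stored point may vanish at any step. To cope with this, we borrow the ideas of signalling through an action (Witsenhausen, 1968) and of hierarchical repair (Gács, 1986).

Section 2 defines the classes of rules. Section 3 treats deduplication, and Section 4 treats rules based on ranks. All proofs are in the supplementary material.

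## 2 Preliminaries

### 2.1 Notations

Throughout, $n,m\ge2$ and $F$ is a continuous distribution function on $\mathbb R$. We identify distributions with their distribution functions. The function $W$ is defined by $W(x)e^{W(x)}=x$ for $x>0$. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

Let $\nu>n$ be the unique solution of
$$\nu(1-1/\nu)^m=n .$$
Since $e^{-m/(x-1)}\le(1-1/x)^m\le e^{-m/x}$ for $x>1$, we have
$$\frac{m}{W(m/n)}\le\nu\le\frac{m}{W(m/n)}+1. \tag{2}$$

### 2.2 Reweighting Rules

At step $0$, the *pool* consists of $n$ independent points from $F$. At step $t\ge1$, it consists of $n$ new points from $F$ and $m$ points from the previous model $F_{t-1}$, all conditionally independent given the past. The *multiplicity* of a value is the number of times it occurs in the pool. A value is a *singleton* if its multiplicity is one, and is *repeated* otherwise.

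**Definition 1.** A *reweighting rule* chooses at each step $t$ a distribution $F_t$ supported on the current pool. Its weights may depend on the whole history, on the source of each point, and even on $F$. We distinguish two subclasses.

1. Name each real point by its step and index, and let synthetic copies inherit the name. A rule is *value-blind* if its weights depend only on the names seen so far and on independent randomization.
2. List the distinct values of the pool in increasing order. A *rank rule* computes their weights from the list of their multiplicities and fresh independent randomization, in the same way at every step.

A value-blind rule may use sources, multiplicities and ages. The scheme behind (1) is value-blind, even with a time-varying $w$. A rank rule knows $n$ and $m$, but does not know $F$, the sources, the history or $t$.

We measure accuracy by the Cramér–von Mises error
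$$\mathrm{Err}(F_t)=\mathbb E\int\big[F_t(x)-F(x)\big]^2\,dF(x).$$
For rules in either subclass, it does not depend on $F$.

## 3 Value-Blind Reweighting

We begin with a rule that belongs to both subclasses.

> **Fresh Data Augmentation Case 1: Deduplication**
>
> At each step $t$, let $F_t^{\rm D}$ be the uniform distribution on the distinct values of the pool.

**Theorem 1.** *The following hold for all $n,m\ge2$.*

1. *For every value-blind rule, every $t$, and every nonnegative measurable loss $\mathcal L$ that is convex under mixtures,*
$$\mathbb E\,\mathcal L(F^{\rm D}_t)\le\mathbb E\,\mathcal L(F_t).$$
2. *The limiting error of deduplication exists and satisfies*
$$\frac1{6\nu}\le\lim_{t\to\infty}\mathrm{Err}(F^{\rm D}_t)\le\frac{1+2n^{-1/2}}{6\nu}.$$

The first part covers, for example, the Cramér–von Mises, Kolmogorov and Wasserstein losses. It holds because the two roles of the weights agree in this class: equal weights give the best current estimate and also preserve the most points.

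**Corollary 1.** *If $n\to\infty$ with $n/m\to k\in(0,\infty)$, then*
$$6n\lim_{t\to\infty}\mathrm{Err}(F_t^{\rm D})\longrightarrow kW(1/k)<w^\star .$$

At $k=1$ the limit is the omega constant, the solution of $x=e^{-x}$. The table evaluates the limits of $6n\,\mathrm{Err}$ for three schemes.

| Scheme | Needs sources | $k=1$ | $k=0.1$ | $k=0.01$ |
|---|---|---|---|---|
| Naive mixing, $(k+1)/(k+2)$ | no | 0.667 | 0.524 | 0.502 |
| Optimal constant weight, $w^\star$ | yes | 0.618 | 0.270 | 0.095 |
| Deduplication, $kW(1/k)$ | no | 0.567 | 0.175 | 0.034 |

## 4 Rank-Based Reweighting

### 4.1 The Optimal Limiting Error

Deduplication maintains about $\nu$ independent points. The same number of points placed at evenly spaced quantiles would have error $1/(12\nu^2)$ instead of $1/(6\nu)$. Our main result shows that ranks suffice to approach this ideal, although the points must be replaced continually and $F$ is unknown.

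**Theorem 2.**

1. *Every reweighting rule satisfies $\mathrm{Err}(F_t)\ge 1/(12\nu^2)$ for every $t$.*
2. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n,m\ge2$, some rank rule satisfies*
$$\mathrm{Err}(F_t)\le\frac{(1+\varepsilon)\log^2(1+m/n)+C_\varepsilon}{12m^2}\qquad\text{for all }t\ge C_\varepsilon m^{41}.$$

When synthetic data are scarce, rank rules face a further obstruction.

**Proposition 1.** *Every rank rule satisfies, for every $t$,*
$$\mathrm{Err}(F_t)\ge\frac1{6(m+1)(n+2m+2)}.$$

Let $R_{\rm rank}$ and $R_{\rm oracle}$ be the infima of $\limsup_t\mathrm{Err}(F_t)$ over rank rules and over all reweighting rules, respectively.

**Corollary 2.**

1. ***Optimal rate.*** *Uniformly over $m\ge n$,*
$$R_{\rm rank}\asymp R_{\rm oracle}\asymp\frac{\log^2(2m/n)}{m^2}.$$
2. ***Sharp constant.*** *As $m/n\to\infty$, both $R_{\rm rank}$ and $R_{\rm oracle}$ equal*
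$$(1+o(1))\frac{\log^2(m/n)}{12m^2}.$$
3. ***Required amount of synthetic data.*** *Along a sequence with $n\to\infty$, we have $R_{\rm rank}=O(n^{-2})$ if and only if $m/n$ is bounded away from zero.*

Thus, at $m=n$, a model trained on $2n$ points can be as accurate as the empirical distribution of order $n^2$ real points. Golden ratio weighting is worth about $1.62n$ real points.

### 4.2 A Rule That Attains the Bound

The natural plan is to keep atoms at evenly spaced quantiles and to identify each atom by its rank. At $m=n$ this plan fails. Error $O(n^{-2})$ requires most atoms to have mass $O(1/n)$, so a constant fraction of them vanish at each step. The ranks of the survivors then no longer identify their quantiles. Giving every atom mass of order $(\log n)/n$ prevents this, but costs a factor $\log^2n$.

We instead divide the line by a binary hierarchy of *marks*. Higher marks are heavier and survive much longer, but they are rare enough to add little error. A lost mark affects only the interval that it divided. That interval then spends its own mass on a search for a replacement, and it records the state of the search in the masses of its atoms.

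**Parameters.** Let $B$ be a large integer and $L\ge0$ an integer. Both are chosen in Section A.3. Take a complete binary tree whose root has level $L$ and whose leaves have level $0$. Define
$$\gamma_\ell=1.2^\ell,\qquad \mu_\ell=300^2\gamma_\ell,\qquad M_0=B+\sqrt B,\qquad M_\ell=2M_{\ell-1}+2\mu_\ell,\qquad \lambda=\frac m{M_L}.$$
We measure mass in units of $1/M_L$, so an atom of mass $x$ has expected multiplicity $\lambda x$ at the next step. A node of level $\ell$ distributes total mass $M_\ell$.

Set $r_0=B$ and $r_\ell=6$ for $\ell\ge1$, and put
$$Q_\ell=4^\ell B^2,\qquad b_\ell=\lceil9\log_2Q_\ell\rceil,\qquad \kappa=\lceil1+m/n\rceil,$$
$$\sigma_\ell=\kappa Q_\ell^{r_\ell+10},\qquad S_\ell=\sum_{j=0}^{\ell}\sigma_j,\qquad \eta_\ell=\frac1{Q_\ell^2S_\ell},\qquad \tau_\ell=Q_\ell^4S_\ell .$$
We have $\sum_j2^{-j}\mu_j<\infty$ and $b_\ell=O(\ell+\log B)$. Hence, for all large $B$ and all $\ell\ge0$,
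$$2^\ell B\le M_\ell\le2^\ell(B+2\sqrt B)\le2^{\ell+1}B,\qquad M_\ell\ge\gamma_\ell(r_\ell+36b_\ell+192). \tag{3}$$

The *targets* of a leaf are $q_j=(j-\frac12)/B$ for $1\le j\le B$. The targets at level $\ell\ge1$ are
$$q_1=q_2=q_3=\frac{M_{\ell-1}}{M_\ell},\qquad q_4=q_5=q_6=1-\frac{M_{\ell-1}}{M_\ell}.$$

**Searching.** We omit the subscript $\ell$ here. A search receives input points one at a time and makes repeated attempts.

An attempt stores its first $r$ inputs as *candidates* $y_1<\dots<y_r$. It stores the next $b$ inputs as *cells*, each carrying one bit, initially $0$. Then, for $j=1,\dots,r$ in turn, it counts how many of $Q^4$ further inputs lie below $y_j$. If that fraction differs from $q_j$ by more than $2/Q$, it drops all stored points and a new attempt begins. If all $r$ tests pass, the search stops and outputs the candidates.

During the tests, the search must remember the number of completed tests, the number of inputs used in the current test, and the current count. This triple takes at most $rQ^8\le2^b$ values. We encode it in the bits of the cells, read from left to right, with $(0,0,0)$ encoded by all zeros. A *state* of the search is therefore a set of points, each tagged as a candidate, a $0$-cell or a $1$-cell. The initial state is empty.

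**Writing.** To write a level-$\ell$ state in an interval $I$, give mass $\gamma_\ell$ to each candidate, $16\gamma_\ell$ to each $0$-cell and $36\gamma_\ell$ to each $1$-cell. By (3), the part $x$ of $M_\ell$ that remains is at least $192\gamma_\ell$. Put it on the two leftmost unstored pool values in $I$, called *ballast*. If there are fewer than two unstored values, write the empty state instead.

So that ballast is not mistaken for a mark, choose the two ballast masses in $[x/3,2x/3]$ and outside
$$\Phi=\bigcup_{j\ge0}\big(298^2\gamma_j,\ 302^2\gamma_j\big).$$
This is possible. The set $\Phi\cap[0,y]$ has length at most $6\cdot2400\,y/298^2<y/6$, so the forbidden choices of the first mass have length at most $2x/9<x/3$.

**Reading.** At level $\ell$, a repeated value with multiplicity $c$ has *score* $z=\sqrt{c/(\lambda\gamma_\ell)}$. It is read as follows, and is ignored for any other score.

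| Score | $z<3$ | $3\le z<5$ | $5\le z<7$ | $299\le z\le301$ |
|---|---|---|---|---|
| Read as | candidate | $0$-cell | $1$-cell | mark |

Two marks $y<y'$ in an open interval $I$ define the *child intervals* $I\cap(-\infty,y)$ and $I\cap(y',\infty)$.

> **Fresh Data Augmentation Case 2: Hierarchical Reweighting**
>
> At each step, shuffle the pool uniformly at random and visit the root with $I=\mathbb R$. A visit to a node of level $\ell$ with interval $I$ performs the first action below that applies.
>
> **1. Restart.** If an independent coin with heads probability $\eta_\ell$ shows heads, write the empty state in $I$.
>
> **2. Keep.** If $\ell=0$ and $I$ contains exactly $B$ repeated values, all read as candidates, give each of them mass $M_0/B$.
>
> If $\ell\ge1$, exactly two values in $I$ are read as marks, and each child interval contains at least two distinct pool values, give each mark mass $\mu_\ell$. Then visit the two children with their intervals.
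>
> **3. Search.** Read the state in $I$, replacing it by the empty state if it is not a possible state of the search. Feed the search the singleton in $I$ that comes first in the shuffled order, if there is one.
> - If the search does not stop, write its state in $I$.
> - If it stops and $\ell=0$, give each output point mass $M_0/B$.
> - If it stops and $\ell\ge1$, make $y_3$ and $y_4$ marks of mass $\mu_\ell$. Write the empty level-$(\ell-1)$ state in each child interval.

Every interval that is visited or written in contains at least two distinct pool values. In the last case, these are $y_1,y_2$ and $y_5,y_6$. By induction on the level, a node of level $\ell$ places mass exactly $M_\ell$ in its interval, and every atom has mass at least $1$. The procedure therefore always defines a probability distribution on the pool, and it is a rank rule.

**Remark 1.** This rule is designed to establish the optimal rate. Its constants and the exponent $41$ are very large and have not been optimized. Deduplication is the rule to use at moderate sample sizes.

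## 5 Conclusion and Future Work

For empirical distributions, the golden ratio is the optimum within the family of schemes that assign one weight to each source. Allowing all value-blind weights leads to deduplication and the omega constant. Allowing the weights to depend on order lowers the error at $m=n$ from order $n^{-1}$ to order $n^{-2}$, and no reweighting can do better.

Two cases remain open: the exact constant for fixed $k$, and the order of $R_{\rm rank}$ when $m/n\to0$. Our analysis also relies on synthetic points being exact copies and on real points being distinct. It would be useful to know what survives when the generator perturbs its samples, or when the data are multivariate.

## Supplementary Material

Replacing each point $x$ by $F(x)$ almost surely preserves order, ties and the Cramér–von Mises loss. In statements about $\mathrm{Err}$, we may therefore take $F$ to be uniform.

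### A.1 Proofs of Theorem 1 and Corollary 1

For $x\ge1$, put $h(x)=x(1-1/x)^m$ and $g(x)=x-h(x)$. Both $h(x)$ and $h(x)/x$ are increasing. Also $g(x)=x\phi(1/x)$, where $\phi(p)=1-(1-p)^m$ is concave and vanishes at $0$. Hence $g$ is concave and nondecreasing.

Let $N_t$ be the number of distinct values in the pool at step $t$, and let $N_t^{\rm D}$ be this number under deduplication.

**Lemma 1.** *Under every reweighting rule, $N_t$ is stochastically at most $N_t^{\rm D}$. Moreover, $\mathbb EN_t^{\rm D}\le\nu$.*

*Proof.* Let $U(\pi)$ be the number of distinct outcomes in $m$ draws from a probability vector $\pi$ of length $N$, with zero entries allowed. Write $U_N$ for the uniform case. We first show that $U(\pi)$ is stochastically at most $U_N$ (Wong and Yue, 1973).

Fix two outcomes. Condition on which draws equal one of these two, say $s$ draws, and on the values of all other draws. For $s\ge1$, both outcomes appear with probability $1-p^s-(1-p)^s$, where $p$ is the relative weight of the first. This is largest at $p=1/2$. So averaging two entries of $\pi$ does not decrease $\mathbb P(U(\pi)\ge j)$. Among the maximizers of this probability, one with the smallest $\sum_i\pi_i^2$ must therefore be uniform.

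In particular, $U_N$ is stochastically increasing in $N$. Given the past, $N_t$ is distributed as $n+U(\pi)$ for some $\pi$ of length $N_{t-1}$. The first claim follows by induction from $N_0=n$. The second also follows by induction, since
$$\mathbb EN^{\rm D}_t=n+\mathbb E\,g(N^{\rm D}_{t-1})\le n+g(\nu)=\nu.\qquad\square$$

*Proof of Theorem 1.* Let $a_N$ be the expected loss of the empirical distribution of $N$ independent points from $F$. An empirical distribution is the average of its leave-one-out versions, so convexity gives $a_{N+1}\le a_N$.

Under a value-blind rule, the process of names and weights is independent of the values. Given this process, $F_t=\sum_{i\le N_t}\pi_i\delta_{x_i}$ with the $x_i$ independent and distributed as $F$. Permuting the weights does not change the expected loss, and averaging over all permutations gives equal weights. By convexity and Lemma 1,
$$\mathbb E\,\mathcal L(F_t)\ge\mathbb E\,a_{N_t}\ge\mathbb E\,a_{N^{\rm D}_t}=\mathbb E\,\mathcal L(F_t^{\rm D}).$$
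This proves part 1.

For the Cramér–von Mises loss, $a_N=1/(6N)$. The lower bound in part 2 follows from Lemma 1 and Jensen's inequality.

The finite Markov chain $N_t^{\rm D}$ can move from every state to $n+1$, so it converges in law to a stationary variable $N$. Given $N$, the next state has mean $n+g(N)$. Its conditional variance is at most $h(N)$, because the indicators of missed atoms are negatively correlated and their sum has mean $h(N)$. Stationarity gives $\mathbb Eh(N)=n$, and then
$$\mathbb E(N-\nu)^2\le n+\mathbb E\big[g(N)-g(\nu)\big]^2 .$$
By the monotonicity of $g$, $h$ and $h(x)/x$,
$$(N-\nu)^2-\big[g(N)-g(\nu)\big]^2\ge\big[h(N)-h(\nu)\big](N-\nu)\ge\frac n\nu(N-\nu)^2 .$$
Thus $\mathbb E(N-\nu)^2\le\nu$. Since $N\ge n$ and $\nu\ge n$,
$$\mathbb E\frac\nu N=1+\mathbb E\frac{\nu-N}\nu+\mathbb E\frac{(N-\nu)^2}{\nu N}\le1+\nu^{-1/2}+n^{-1}\le1+2n^{-1/2}.\qquad\square$$

*Proof of Corollary 1.* The limit follows from Theorem 1 and (2). The number $x=kW(1/k)\in(0,1)$ satisfies $1/k=\log(1/x)/x$, while $1/k=(1-w^\star)/(w^\star)^2$. Since $\log(1/x)/x<(1-x)/x^2$ and the latter function is decreasing on $(0,1)$, we get $x<w^\star$. $\square$

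### A.2 Proofs of the Lower Bounds

For any distribution $G$ on $[0,1]$,
$$\int_0^1[G(x)-x]^2\,dx=\int_0^1[G^{-1}(u)-u]^2\,du. \tag{4}$$
Indeed, both sides equal the integral of $2|u-x|$ over the region between the graph of $G$ and the diagonal. The right side is the least mean squared displacement among all couplings of the uniform distribution with $G$.

*Proof of Theorem 2, part 1.* An atom of probability $\pi_i$ makes $F_t^{-1}$ constant on an interval of length $\pi_i$. That interval contributes at least $\pi_i^3/12$ to (4). The loss is thus at least $\sum_i\pi_i^3/12\ge1/(12N_t^2)$. Now apply Jensen's inequality and Lemma 1. $\square$

*Proof of Proposition 1.* The synthetic points cut $[0,1]$ into gaps of lengths $d_0,\dots,d_m$, with zeros added if there are fewer gaps. Let $c_i$ be the number of new real points in gap $i$. Condition on the past, the synthetic sample, the counts $c_i$ and the randomization. The list of weights is then fixed, and the real points in each gap are independent and uniform.

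Let $X$ be an independent uniform point in gap $i$, and let $J$ count the real points of that gap below $X$. Then $F_t(X)$ is a function of $J$. As in Aggarwal (1955), $J$ is uniform on $\{0,\dots,c_i\}$, and given $J$ the relative position of $X$ is $\mathrm{Beta}(J+1,c_i-J+1)$. Hence
$$\mathbb E[F_t(X)-X]^2\ge\mathbb E\,\mathrm{Var}(X\mid J)=\frac{d_i^2}{6(c_i+2)}.$$
Given the gaps, $c_i$ has mean $nd_i$. The function $d\mapsto d^3/(nd+2)$ is convex. Two applications of Jensen's inequality give
$$\mathrm{Err}(F_t)\ge\mathbb E\sum_{i=0}^m\frac{d_i^3}{6(nd_i+2)}\ge\frac1{6(m+1)(n+2m+2)}.\qquad\square$$

### A.3 Proof of Theorem 2, Part 2

**Choice of $B$ and $L$.** Fix a large integer $B_*$, depending only on $\varepsilon$. Choose $K>0$ so that, for all integers $B\in[B_*,3B_*]$ and all $\ell\ge0$,
$$3M_\ell\,\frac{\tau_\ell}{\kappa}\,e^{-K\gamma_\ell}\le Q_\ell^{-2}. \tag{5}$$
Such a $K$ exists and depends only on $B_*$. Indeed, $M_\ell Q_\ell^2\tau_\ell/\kappa$ depends only on $B$ and $\ell$ and grows at most exponentially in $\ell$, whereas $e^{K\gamma_\ell}$ grows doubly exponentially. Put
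$$\lambda_0=\big(1+\sqrt{\log\kappa+K}\big)^2 .$$

Suppose first that $m/\lambda_0<B_*+2\sqrt{B_*}$. Since $\kappa\le m$, this bounds $m$ in terms of $\varepsilon$. The error is always at most $1$, so any rank rule satisfies the theorem once $C_\varepsilon$ is large.

Otherwise, write $m/\lambda_0=2^L(x+2\sqrt x)$ with an integer $L\ge0$ and a real $x\in[B_*,3B_*]$, and take $B=\lfloor x\rfloor$. By (3),
$$\lambda_0\le\lambda\le\big(1+O(B^{-1/2})\big)\lambda_0. \tag{6}$$
Here and below, $O(\cdot)$ hides only absolute constants. In particular $M_L\le m$, so $Q_L\le m^2$ and
$$\tau_L\le\kappa Q_L^4\big(Q_0^{B+10}+2Q_L^{16}\big)\le C_\varepsilon m^{41}.$$

We first analyze a search with perfect memory, then show that resampling rarely corrupts that memory.

**Lemma 2.** *Start a search from the empty state. Suppose that the steps are independent and identically distributed, and that each supplies an input with probability at least $1/\kappa$, uniform on $I=(a,a')$. With probability at least $1-3Q^{-2}$, the search stops within $\sigma$ steps and its output satisfies*
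$$\big|y_j-(a+q_j|I|)\big|\le3|I|/Q\quad\text{for all }j.$$

*Proof.* Take $I=(0,1)$, and imagine that attempts continue after the first success. They are then independent and identically distributed.

Call an attempt *lucky* if $|y_j-q_j|\le1/Q$ for all $j$. This occurs whenever the $j$th input is within $1/Q$ of $q_j$ for each $j\le r$, so it has probability at least $Q^{-r}$. Call an attempt *faulty* if one of its computed fractions differs from the tested $y_j$ by more than $1/Q$. By Hoeffding's inequality, this has probability at most $2re^{-2Q^2}$.

Consider the first $Q^{r+2}$ attempts. The probability that none is lucky is at most $e^{-Q^2}\le Q^{-2}$. Since $r\le Q$, the probability that one is faulty is at most $2Q^{r+3}e^{-2Q^2}\le Q^{-2}$. Outside these events, one of the attempts passes, and any that passes has the stated accuracy.

Each attempt uses at most $r+b+rQ^4\le Q^6$ inputs. The expected waiting time for $Q^{r+8}$ inputs is at most $\kappa Q^{r+8}$. By Markov's inequality, this time exceeds $\sigma$ with probability at most $Q^{-2}$. $\square$

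Call a node *active on $I$* at a given step if it is visited with $I$, or if its parent writes the empty state for it in $I$. An active node is *finished* if it performs Keep or its search stops at that step. Otherwise it is *open*. The *points* of a finished node are its two marks, or its $B$ atoms if it is a leaf.

**Lemma 3.** *Let a node $v$ of level $\ell$ be active on $I$ at step $s-1$. There is an event, called a misreading of $v$ at step $s$, whose conditional probability given the past is at most $Q_\ell^{-2}/\tau_\ell$. Outside this event, the following hold whenever $v$ is visited with $I$ at step $s$ and its coin shows tails.*

1. *If $v$ was finished, it performs Keep with the same points.*
2. *If $v$ was open, it performs Search and reads the state that was written. Both ballast values are repeated, and the singletons in $I$ are exactly the new real points in $I$.*

*Proof.* An atom of mass $x$ has a binomial multiplicity $Z$ with mean $a=\lambda x$. The Chernoff exponent $z\log(z/a)-z+a$ is at least $(\sqrt z-\sqrt a)^2$. Hence
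$$\mathbb P\big(|\sqrt Z-\sqrt{\lambda x}|\ge y\big)\le2e^{-y^2}\qquad(y>0).$$
Take $y=\sqrt{\lambda\gamma_\ell}-1\ge\sqrt{\gamma_\ell}(\sqrt\lambda-1)$. By (6), $p:=e^{-y^2}\le\kappa^{-1}e^{-K\gamma_\ell}$.

There are at most $M_\ell$ atoms in $I$. Outside an event of probability $2M_\ell p$, they all have the following two properties:

- an atom of mass $x$, if repeated, has a score that differs from $\sqrt{x/\gamma_\ell}$ by less than $1$;
- an atom of mass at least $\gamma_\ell$ is repeated.

Suppose that $v$ was open. Then all its atoms are repeated. For stored points, $\sqrt{x/\gamma_\ell}$ is $1$, $4$ or $6$, so they are read correctly. For ballast, $\sqrt{x/\gamma_\ell}$ is at least $8$ and lies outside $(298,302)$, so ballast is ignored. No value is read as a mark, and not all repeated values are read as candidates. Hence Keep does not apply, and claim 2 follows.

Suppose that $v$ was a finished leaf. Its $B$ atoms have mass in $[1,2]$, so all are repeated and read as candidates.

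Suppose finally that $v$ was finished and $\ell\ge1$. Its marks are read as marks. Every other atom in $I$ either is ballast, with mass outside $\Phi$, or has mass at most $\mu_{\ell-1}<298^2\gamma_\ell$. No such atom is read as a mark.

It remains to find two distinct values in each child interval. A child that is not a finished leaf has two atoms of mass at least $\gamma_\ell$, namely its marks or its ballast, and both appear. If the child is a finished leaf, then $\ell=1$. Fix two disjoint pairs of its atoms. Each pair is missed entirely with probability at most $e^{-2\lambda}\le p$, and we include these events in the misreading.

The total probability is at most $(2M_\ell+4)p\le3M_\ell p$, and (5) completes the proof. $\square$

Now rescale so that $F$ is uniform on $(0,M_L)$, which makes length and mass share the same unit. We identify the root's interval with $(0,M_L)$.

Give each node $v$ a deterministic *nominal interval* $J_v$. The root has $(0,M_L)$. The children of a level-$\ell$ node have the leftmost and rightmost subintervals of $J_v$ of length $M_{\ell-1}$. These leave a central gap of length $2\mu_\ell$.

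The *nominal positions* of the points of $v$ are their targets, mapped affinely onto $J_v$. For marks, these are the endpoints of the gap. For a leaf, they are the midpoints of $B$ equal parts of $J_v$. Call $v$ *accurate* if it is finished and each of its points is within $24/B$ of its nominal position.

**Lemma 4.** *Let $t\ge\tau_L$, and let $v_L,\dots,v_\ell$ be a path down from the root. With probability at least $1-7Q_\ell^{-2}$, all these nodes are accurate at step $t$.*

*Proof.* Toss the coins of all nodes at all steps in advance. We define three events for each level $j\in\{\ell,\dots,L\}$.

*Restarts.* Let $h_j$ be the last step, up to $t$, at which the coin of $v_j$ shows heads. Set $h_j=0$ if there is none. Let $A_j$ be the event $t-\tau_j<h_j\le t-S_j$. Then
$$\mathbb P(A_j^c)\le\eta_jS_j+e^{-\eta_j\tau_j}\le2Q_j^{-2}.$$

*Readings.* Let $E_j$ be the event that $v_j$ has no misreading at any step in $(t-\tau_j,t]$. Lemma 3 gives $\mathbb P(E_j^c)\le Q_j^{-2}$.

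*Searches.* We define ideal searches, which have perfect memory, from the root downward. Put $f_{L+1}=0$ and $I_L=(0,M_L)$. The ideal search of level $j$ is empty at the end of step
$$\rho_j=\max(h_j,f_{j+1}).$$
At each later step it receives the new real point in $I_j$ that comes first in the shuffled order, if there is one. Let $f_j$ be the step at which it stops, which is almost surely finite. For $j>\ell$, let $I_{j-1}$ be the child interval for $v_{j-1}$ determined by its output. Let $T_j$ be the event that this search satisfies the conclusion of Lemma 2.

Put $e_j=12B^{-1}\sum_{i=j}^L2^{-i}\le24/B$, with $e_{L+1}=0$. Suppose that the endpoints of $I_j$ are within $e_{j+1}$ of those of $J_{v_j}$. Then $1\le|I_j|\le2M_j$. On $T_j$, the resulting points are within
$$e_{j+1}+6M_j/Q_j\le e_j$$
of their nominal positions, by (3). By downward induction, the supposition holds on $T_L\cap\dots\cap T_{j+1}$.

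On that event, $I_j$ has probability at least $1/M_L\ge1/m$ under $F$. Each step therefore supplies an input with probability at least $1-e^{-n/m}\ge1/\kappa$. Given the coins, $\rho_j$ is a stopping time, and both $I_j$ and $T_L\cap\dots\cap T_{j+1}$ are determined by that time. Later real samples and shuffles are independent of this information. Lemma 2 gives
$$\mathbb P(T_j^c\cap T_{j+1}\cap\dots\cap T_L)\le3Q_j^{-2}.$$

Thus all the events $A_j,E_j,T_j$ hold with probability at least $1-6\sum_{j\ge\ell}Q_j^{-2}\ge1-7Q_\ell^{-2}$. On their intersection, we prove the following by downward induction, with $S_{-1}=0$:

> The actual search of $v_j$ stops at step $f_j\le t-S_{j-1}$ with the ideal output, and $v_j$ performs Keep with the same points at every step in $(f_j,t]$.

The root is visited at every step. For $j<L$, the induction hypothesis shows that $v_j$ receives the empty state in $I_j$ at step $f_{j+1}\le t-S_j$, and is visited with $I_j$ at every later step up to $t$. In both cases, $v_j$ holds the empty state at the end of step $\rho_j$, and $t-\tau_j<\rho_j\le t-S_j$.

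During $(\rho_j,t]$, its coin shows tails and it has no misreading. By Lemma 3, it reads its state correctly and receives the same inputs as the ideal search. Its two previous ballast values are present and unstored, so each new state can be written. Its search therefore stops at step $f_j\le\rho_j+\sigma_j\le t-S_{j-1}$, and it keeps its points up to step $t$. This completes the induction. Since $e_j\le24/B$, every node of the path is accurate. $\square$

*Completion of the proof.* Fix $t\ge\tau_L$. We transport the uniform distribution on $(0,M_L)$ to $F_t$ by descending the tree.

- At an accurate node of level $\ell\ge1$, send the left and right halves of its gap to its left and right marks, and continue to its children.
- At an accurate leaf, send the $j$th of its $B$ equal parts to its $j$th atom.
- At the first inaccurate node $v$ on a branch, of level $\ell$, stop descending. This node is active on an interval $I$ whose endpoints are within $24/B$ of those of $J_v$, and $F_t$ has mass $M_\ell=|J_v|$ in $I$. Send $J_v$ monotonically onto that mass. No point moves by more than $2M_\ell$.

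For $x\in(0,M_L)$, let $d(x)$ be its displacement if all nodes were finished with their points at the nominal positions. The nodes whose nominal intervals contain $x$ form a deterministic path. By Lemma 4, the expected squared displacement of $x$ is at most
$$\Big(d(x)+\frac{24}B\Big)^2+\sum_{\ell\ge0}7Q_\ell^{-2}(2M_\ell)^2=\Big(d(x)+\frac{24}B\Big)^2+O(B^{-2}).$$

Over a leaf, the average of $d(x)^2$ is $(M_0/B)^2/12=1/12+O(B^{-1/2})$. The gaps of level $\ell$ occupy a fraction at most $2\mu_\ell/M_\ell$ of $(0,M_L)$, and $d(x)\le\mu_\ell$ on them. Since $1.2^3<2$, the gaps contribute in total
$$O\Big(\sum_{\ell\ge1}\frac{\mu_\ell^3}{2^\ell B}\Big)=O(B^{-1}).$$
Undoing the rescaling and using (4) and (6), we obtain
$$\mathrm{Err}(F_t)\le\frac{1+O(B^{-1/2})}{12M_L^2}\le\big(1+O(B_*^{-1/2})\big)\frac{\big(1+\sqrt{\log\kappa+K}\big)^4}{12m^2}.$$
Choose $B_*$ so that the first factor on the right is at most $1+\varepsilon/2$. Since $\kappa\le2(1+m/n)$ and $K$ depends only on $\varepsilon$,
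$$(1+\varepsilon/2)\big(1+\sqrt{\log\kappa+K}\big)^4\le(1+\varepsilon)\log^2(1+m/n)+C_\varepsilon$$
for a suitable $C_\varepsilon$. $\square$

### A.4 Proof of Corollary 2

Clearly $R_{\rm oracle}\le R_{\rm rank}$. We have $W(x)\asymp\log(2x)$ for $x\ge1$, and $W(x)\sim\log x$ as $x\to\infty$. Also, $m/W(m/n)=ne^{W(m/n)}$ is at least $2$ and tends to infinity with $m/n$. Parts 1 and 2 now follow from Theorem 2 and (2), letting $\varepsilon\downarrow0$ for part 2. In part 3, sufficiency follows from Theorem 2 and necessity from Proposition 1. $\square$
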